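# A (3/2+ε)-approximation algorithm for the min-max partitioning problem with matroid constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the problem of splitting the ground set of a weighted matroid into $m$ independent sets so that the heaviest set is as light as possible. For every fixed $\varepsilon>0$, we give a deterministic polynomial algorithm whose worst ratio is at most $3/2+\varepsilon$. The matroid is arbitrary and is given by an independence oracle, and $m$ is part of the input. The best published ratio was $2-1/m$. The algorithm relieves overloaded sets by exchanges among three bases at a time.

**Key words:** Matroid, Matroid partition, Basis exchange, Worst ratio

## INTRODUCTION

Dividing a finite set into parts of a prescribed kind is a classical subject of combinatorial optimization (Edmonds, 1965; Graham, 1969). Let $M$ be a matroid of rank $r$ on a set $E$, let $w$ be a positive weight function on $E$, and write $w(I)=\sum_{e\in I}w(e)$. A partition $P=\{I_1,\dots,I_m\}$ of $E$ is 'feasible' if its parts are nonempty and independent. The 'min-max partitioning problem with matroid constraint' (MMP) asks for a feasible partition minimizing

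$$F(P)=\max\{w(I_i): i=1,\dots,m\}.\tag{1}$$

MMP contains makespan scheduling on identical machines, so it is NP-hard.

Good approximations are known for special matroids. Hochbaum and Shmoys (1987) gave an approximation scheme for the free matroid, and Babel *et al.* (1998) obtained the ratio $4/3$ for uniform matroids. Li and Li (2014) and Das and Wiese (2017) gave approximation schemes for classes of partition matroids.

For arbitrary matroids, Wu and Yao (2008) proved the ratio

$$\max\Big\{2-\frac1m,\ \frac{rm}{r+m-1},\ \frac m2\Big\}.$$

Kawase *et al.* (2017) studied MMP within a wider family of objectives. Akrami *et al.* (2026) found an exchange theorem that settled the matroid equitability conjecture. From it, Bérczi *et al.* (2026) derived an algorithm for MMP with additive error $(1-1/m)\max_e w(e)$, and hence with ratio $2-1/m$. To our knowledge this is the best published ratio.

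In this paper we obtain the ratio $3/2+\varepsilon$ for every matroid and every $m$, in polynomial time for each fixed $\varepsilon>0$. One of the sub-algorithms has ratio $1+\varepsilon$ when $m$ is also fixed, so the bound $2-1/m$ is improved for all $m\ge2$. The algorithm puts the elements heavier than about half the optimum into different parts and keeps them there. Under this restriction, two parts may be unable to pass a single element of a given weight range between them. We show that a third part removes the obstacle. The excess of one part can then be spread over many light parts, each of which in effect takes one extra element.

Our exchanges rest on theorems of Akrami *et al.* (2026) and Oki and Schwarcz (2025). Applying the former to successive weight thresholds follows Bérczi *et al.* (2026). We also borrow several standard techniques:

- guessing the optimum and rounding the weights (Hochbaum and Shmoys, 1987);
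- excluding oversized assignments (Lenstra *et al.*, 1990);
- cutting long exchange cycles into pieces (Berger *et al.*, 2011; Chekuri *et al.*, 2011);
- cutting a graph at a distance level (Leighton and Rao, 1999);
- fixing a few variables until a potential stabilizes, as in correlation rounding (Raghavendra and Tan, 2012).

Section 2 presents our algorithm, called 'Algorithm B'. It is built from a cycle search algorithm (CSA), a balancing algorithm (BLA), a three-base exchange algorithm (TEA) and a repair algorithm (RPA). Section 3 estimates its worst ratio.

## PROBLEM DESCRIPTION AND ALGORITHMS

An instance consists of an independence oracle for $M$, rational weights $w$, and an integer $m$ with $2\le m\le|E|$. We assume that a feasible partition exists, and denote the optimal value by $C^*$.

As in Bérczi *et al.* (2026), we add $mr-|E|$ free elements of weight zero and truncate the matroid to rank $r$. Every feasible partition then extends to a partition into $m$ bases. Conversely, deleting the new elements from such a partition leaves independent sets. An empty set can be given an element from a set with at least two elements, without increasing Eq.(1). So from now on the weights are nonnegative, and all partitions are partitions into bases.

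A 'repartition' of disjoint bases $B_1,\dots,B_h$ is a partition $B'_1,\dots,B'_h$ of their union into bases. It 'fixes' a set $Q$ if $B'_i\cap Q=B_i\cap Q$ for all $i$. We use four known facts. In the first three, $B$ and $B'$ are disjoint bases.

**(F1)** (Brualdi, 1969) For every $x\in B$ there is $y\in B'$ such that $B-x+y$ and $B'-y+x$ are bases.

**(F2)** (Akrami *et al.*, 2026, Theorem 1.4, with $S=(B\cup B')\setminus K$) If $|B\cap K|>|B'\cap K|$, then one can find in polynomial time an element $x\in B\cap K$ and a repartition of $B,B'$ that moves $x$ to the second base and fixes $K-x$.

**(F3)** (Oki and Schwarcz, 2025, Theorem 1.6) For every $Q\subseteq B\cup B'$ there are $U\subseteq B$ and $U'\subseteq B'$ with $Q\subseteq U\cup U'$ and $|U|=|U'|\le|Q|$ such that $(B\setminus U)\cup U'$ and $(B'\setminus U')\cup U$ are bases.

For the fourth fact, let $A$ be a common base of matroids $M_1,M_2$ on a set $V$. The exchange graph $D(A)$ has vertex set $V$. For $u\in A$ and $v\notin A$, it has the arc $uv$ if $A-u+v$ is a base of $M_1$, and the arc $vu$ if $A-u+v$ is a base of $M_2$.

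**(F4)** (Schrijver, 2003, Section 41.3) A common base of maximum weight can be found in polynomial time, also when some elements are prescribed or excluded. Moreover, for $U\subseteq V$ and $g:V\to\mathbb Q$, there is a common base $A'$ with $A\triangle A'\subseteq U$ and $g(A\triangle A')>0$ if and only if $D(A)$ has a directed cycle inside $U$ whose vertices have positive $g$-sum.

The second statement is the usual optimality criterion, applied after contracting $A\setminus U$ and deleting $V\setminus(A\cup U)$.

### The cycle search algorithm

The input of CSA consists of disjoint bases $B_1,\dots,B_h$, a set $Q$, and a rational $\alpha\in(0,1/2]$. Put $X=(B_1\cup\dots\cup B_h)\setminus Q$, and assume $W=w(X)>0$.

Let $V=X\times\{1,\dots,h\}$. Let $M_1$ be the direct sum of the matroids $(M/(Q\cap B_i))|X$, the $i$th of them placed on $X\times\{i\}$. Let $M_2$ be the partition matroid that allows one pair $(e,i)$ for each $e\in X$. The common bases of $M_1$ and $M_2$ correspond to the repartitions fixing $Q$, and we identify the two. In particular, by (F4), linear functions can be optimized over repartitions in polynomial time, with any assignments prescribed or excluded.

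With $\mathbf e_i$ the $i$th unit vector, define

$$\mu(e,i)=\frac1{2h}\Big(\frac{w(e)}W+\frac1{|X|}\Big),\qquad a(e,i)=\frac{w(e)}{2hW}\,\mathbf e_i,$$

and extend both functions additively to sets. Then $\mu(V)=1$, $\mu(v)\ge1/(2|V|)$, and $\|a(v)\|\le\mu(v)$ in the Euclidean norm. The coordinates of $2hW\,a(A)$ are the weights of the parts of $A$ outside $Q$.

The following constants depend only on $\alpha$:

$$\gamma=\alpha^2,\quad \kappa=c_0=\frac{\gamma^2}{12},\quad c_{j+1}=\frac{\alpha c_j^2}{40},\quad t=\Big\lfloor\frac3\kappa\Big\rfloor,\quad \zeta=\frac{c_{t+1}^2}3,\quad q=\Big\lceil\frac\alpha\zeta\Big\rceil.\tag{2}$$

Let $Z\subseteq[0,1]^h$ be a finite rational grid that has a point within distance $\alpha$ of each point of $[0,1]^h$. The 'length' of a path is the $\mu$-sum of its vertices, both ends included.

The sub-algorithm CSA produces a list of repartitions as follows.

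**Step 1.0:** For all $R'\subseteq R\subseteq V$ with $|R|\le q$ and all $z\in Z$, look for a common base $A$ with $A\cap R=R'$. If there is one, run Steps 1.1~1.3 and add the final $A$ to the list.

**Step 1.1:** Set $\lambda=z-a(A)$. Set $g(v)=\langle\lambda,a(v)\rangle-\gamma\mu(v)$ for $v\notin A$, and $g(v)=-\langle\lambda,a(v)\rangle-\gamma\mu(v)$ for $v\in A$. Find a directed cycle $\Gamma$ of $D(A)-R$ with $g(\Gamma)>\gamma\mu(\Gamma)$. If there is none, end the run.

**Step 1.2:** If $\mu(\Gamma)\le\gamma$, let $U$ be the vertex set of $\Gamma$. Otherwise find a subpath $\Pi$ of $\Gamma$ with $\mu(\Pi)\le3\gamma/4$ and $g(\Pi)>\gamma^2/4$, ending the run if there is none. In this case let $U$ consist of the vertices of $\Pi$ and of a shortest path in $D(A)-R$ from the last vertex of $\Pi$ to its first.

**Step 1.3:** Find a common base $A'$ with $A\triangle A'\subseteq U$ that maximizes $g(A\triangle A')$. If $\|z-a(A')\|^2\le\|\lambda\|^2-\gamma/(2|V|)$, set $A=A'$ and go to Step 1.1. Otherwise end the run.

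Since $\|\lambda\|^2\le h$, a run changes $A$ at most $2h|V|/\gamma$ times. The cycle in Step 1.1 is found by negative cycle detection. So CSA is polynomial for fixed $h$ and $\alpha$.

To analyze it, let $\mathcal F(A,R)$ be the family of common bases $A'$ with $A'\cap R=A\cap R$. Let $\operatorname{diam}(A,R)$ be the largest distance from $u$ to $v$ in $D(A)-R$, over all vertices $u,v$ in the same strong component; it is zero if $R=V$. We allow $u=v$, so $\mu(v)\le\operatorname{diam}(A,R)$ for $v\notin R$. Finally, put

$$\Psi(A,R)=\sum_K\mu(K)^2,$$

where $K$ runs over the strong components of $D(A)-R$. This number lies in $[0,1]$ and does not increase when $R$ grows.

**Remark 1** (a) If $A'\in\mathcal F(A,R)$, then $\Psi(A',R)=\Psi(A,R)$.

(b) If $\operatorname{diam}(A,R)\ge c>0$, then there is $Y\subseteq V\setminus R$ with $|Y|\le3/c$ and $\Psi(A,R\cup Y)\le\Psi(A,R)-c^2/9$.

**Proof** (a) Contract $A\cap R$ and delete $R\setminus A$ in both matroids, and let $r_1,r_2$ be the resulting rank functions. Let $S,\bar S$ partition $V\setminus R$. No arc of $D(A)-R$ enters $S$ exactly when $A\cap S$ spans $S$ in the first minor and $A\cap\bar S$ spans $\bar S$ in the second. This is equivalent to $r_1(S)+r_2(\bar S)=|A\setminus R|$, which is the same condition for $A$ and $A'$. The sets entered by no arc determine the strong components.

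(b) Take vertices $u,v$ of a strong component $K$ such that $d(v)\ge c$, where $d$ denotes distance from $u$. For $\tau\in[c/3,2c/3]$ put

$$K_1=\{x\in K: d(x)-\mu(x)<\tau\},\qquad K_2=\{x\in K:d(x)\ge\tau\},\qquad Y=K_1\cap K_2 .$$

A vertex $x$ lies in $Y$ only for $\tau$ in an interval of length $\mu(x)$. Hence some $\tau$ gives $|Y|\le3/c$.

On a shortest path from $u$ to $v$, let $y$ be the first vertex with $d(y)\ge\tau$. The subpath ending at $y$ lies in $K_1$ and has length at least $\tau$. The subpath starting at $y$ lies in $K_2$ and has length greater than $c-\tau$. Thus $\mu(K_1),\mu(K_2)\ge c/3$.

Every arc $xx'$ in $K$ satisfies $d(x')-\mu(x')\le d(x)$, so every arc from $K\setminus K_2$ to $K_2$ ends in $Y$. After $Y$ is deleted, no pair in $K_1\times K_2$ lies in a common strong component. Since $\Psi$ is the sum of $\mu(x)\mu(x')$ over the ordered pairs that do lie in a common component, it drops by at least $c^2/9$. □

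**Remark 2** For every common base $A^*$ there are a common base $A^0$ and a set $R$ such that $\mu(A^0\triangle A^*)\le\alpha$, $|R|\le q$, and $\operatorname{diam}(A,R)<\kappa$ for all $A\in\mathcal F(A^0,R)$.

**Proof** Choose the pair $(A^0,R)$ to minimize

$$\mu(A^0\triangle A^*)+\alpha\Psi(A^0,R)+\zeta|R|.$$

The pair $(A^*,\varnothing)$ has value at most $\alpha$, which gives the first two assertions. For a common base $A$ and $S\supseteq R$, put $\xi(A,S)=\mu(A\triangle A^0)+\zeta|S\setminus R|$. Minimality and the triangle inequality give

$$\alpha\,[\Psi(A^0,R)-\Psi(A,S)]\le\xi(A,S).\tag{3}$$

We first show that, for $A\in\mathcal F(A^0,R)$, $S\supseteq R$ and $0\le j\le t$,

$$\xi(A,S)\le3c_{j+1}\quad\Longrightarrow\quad\operatorname{diam}(A,S)<c_j.\tag{4}$$

By Remark 1(a), $\Psi(A,S)\le\Psi(A^0,R)$. If $\operatorname{diam}(A,S)\ge c_j$, take $Y$ from Remark 1(b) and apply Eq.(3) to $S\cup Y$. This gives

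$$\alpha c_j^2/9\le3c_{j+1}+3\zeta/c_j\le4c_{j+1}=\alpha c_j^2/10,$$

which is impossible.

Now suppose that some $A\in\mathcal F(A^0,R)$ has $\operatorname{diam}(A,R)\ge\kappa$. Remark 1(b) gives $Y=\{y_1,\dots,y_{t'}\}$ with $t'\le t$ and

$$\Psi(A,R\cup Y)\le\Psi(A^0,R)-\kappa^2/9.$$

Put $S_i=R\cup\{y_1,\dots,y_i\}$. We construct $A^i\in\mathcal F(A,S_i)$ with $\xi(A^i,S_i)\le3c_{t-i+1}$ for $i=0,\dots,t'$. The base $A^0$ serves for $i=0$.

Let $A^i$ be given, where $i<t'$, and put $j=t-i$. If $A^i$ and $A$ agree on $y_{i+1}$, take $A^{i+1}=A^i$. Otherwise apply (F4) with $U=V\setminus S_i$ and with $g$ the indicator of $y_{i+1}$. It shows that $D(A^i)-S_i$ has a cycle through $y_{i+1}$. By Eq.(4), a shortest path from the successor of $y_{i+1}$ on this cycle back to $y_{i+1}$ has length less than $c_j$. This path closes to a cycle through $y_{i+1}$. Applying (F4) to its vertex set gives $A^{i+1}\in\mathcal F(A,S_{i+1})$ with $\mu(A^i\triangle A^{i+1})<c_j$. In both cases

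$$\xi(A^{i+1},S_{i+1})\le3c_{j+1}+c_j+\zeta\le3c_j,$$

as required.

By Remark 1(a), $\Psi(A^{t'},R\cup Y)=\Psi(A,R\cup Y)$. So Eq.(3) yields $\alpha\kappa^2/9\le3c_1=3\alpha\kappa^2/40$, a contradiction. □

**Remark 3** Let $A^0$ and $R$ be as in Remark 2. For every point $x$ in the convex hull of $\{a(A):A\in\mathcal F(A^0,R)\}$, CSA lists a repartition $A$ with $\|a(A)-x\|\le3\alpha$.

**Proof** Consider the run with this $R$, with $R'=A^0\cap R$, and with $\|z-x\|\le\alpha$. The current base $A$ stays in $\mathcal F(A^0,R)$. We have $\|\lambda\|\le1+\alpha$, so $|g(v)|\le3\mu(v)$ for all $v$. It suffices to show that the run does not end while $\|\lambda\|>2\alpha$.

In that case some $A''\in\mathcal F(A^0,R)$ satisfies

$$\langle\lambda,a(A'')-a(A)\rangle\ge\langle\lambda,x-a(A)\rangle\ge\|\lambda\|^2-\alpha\|\lambda\|>2\gamma.$$

Hence $(g-\gamma\mu)(A\triangle A'')>0$, and Step 1.1 finds a cycle $\Gamma$ by (F4).

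Suppose $\mu(\Gamma)>\gamma$. Every vertex $v$ of $\Gamma$ has $\mu(v)<\kappa<\gamma/4$. So $\Gamma$ can be cut greedily into vertex-disjoint paths of length between $\gamma/4$ and $3\gamma/4$. One of them has $g$-sum greater than $\gamma^2/4$, so Step 1.2 finds a path $\Pi$. The return path has length less than $\kappa$, so its inner vertices have $g$-sum at least $-3\kappa=-\gamma^2/4$. The two paths form a closed walk of positive $g$-sum, and such a walk contains a cycle of positive $g$-sum.

In both cases of Step 1.2, therefore, $\mu(U)\le\gamma$ and $U$ contains a cycle of positive $g$-sum. By (F4), the set $S=A\triangle A'$ of Step 1.3 has $g(S)>0$. Thus $S\ne\varnothing$, and

$$\|z-a(A')\|^2\le\|\lambda\|^2-2\gamma\mu(S)+\mu(S)^2\le\|\lambda\|^2-\gamma\mu(S)\le\|\lambda\|^2-\frac\gamma{2|V|}.$$

So the run continues. □

From now on, $\eta\le1/16$ is a fixed positive number such that $1/\eta$ is an integer.

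**Remark 4** Applied to any partition of $E$ with $Q=\varnothing$ and $\alpha=\eta/(8m^2)$, CSA lists a partition of value at most $(1+\eta)C^*$.

**Proof** Let $A^*$ be optimal, and take $x=a(A^0)$ in Remark 3. Some listed $A$ has $\|a(A)-a(A^*)\|\le4\alpha$. The weights of its parts differ from those of $A^*$ by at most $8m\alpha\,w(E)\le8m^2\alpha C^*$. □

### The balancing algorithm

In the rest of the paper, $q$ denotes the constant of Eq.(2) for $\alpha=\eta/96$.

The input of BLA consists of any number $h$ of disjoint bases $B_i$, a set $Q$, and numbers $p,\delta$. It is required that $|Q\cap B_i|\le p$ and that every element of $B_i\setminus Q$ has weight at most $\delta$. Write $u(S)=w(S\setminus Q)$, and let $\bar u$ be the average of the numbers $u(B_i)$.

**Step 2.0:** Find bases $B,B'$ with the largest and the smallest value of $u$, respectively. Stop if

$$u(B)\le(1+\eta)\bar u+(4p+2q)\delta.\tag{5}$$

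**Step 2.1:** Run CSA on $B,B'$ and $Q$ with $\alpha=\eta/96$. Replace $B,B'$ by the listed pair whose $u$-values are closest to each other, and go to Step 2.0.

**Remark 5** BLA runs in polynomial time. It returns a repartition that fixes $Q$ and in which every base satisfies Eq.(5).

**Proof** Consider one execution of Step 2.1, with $W=u(B)+u(B')$. Apply Remark 2 to the current pair, obtaining $A^0=(J,J')$ and $R$. Let $Q'$ consist of $Q\cap(J\cup J')$ and the elements that occur in pairs of $R$. Then $|Q'|\le2p+q$.

Apply (F3) to $J,J'$ and $Q'$, obtaining $U\subseteq J$ and $U'\subseteq J'$. The ordered pair

$$\big((J'\setminus U')\cup U,\ (J\setminus U)\cup U'\big)$$

places every element of $Q'$ as $A^0$ does, so it belongs to $\mathcal F(A^0,R)$. The average of its vector of $u$-values and that of $A^0$ has coordinates $W/2\pm(u(U)-u(U'))/2$. Also $|u(U)-u(U')|\le(2p+q)\delta$. By Remark 3, some listed pair matches both coordinates to within $12\alpha W$. Hence the new difference of $u$-values satisfies

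$$\Delta'\le(2p+q)\delta+\eta W/4.$$

Since $u(B')\le\bar u$, the old difference $\Delta$ satisfies $\Delta>\eta\bar u+(4p+2q)\delta$ and $W\le\Delta+2\bar u$. It follows that $\Delta'\le3\Delta/4$. So $\sum_iu(B_i)^2$ decreases by $(\Delta^2-\Delta'^2)/2\ge\eta^2\bar u^2/5$. This sum is at most $h^2\bar u^2$, so Step 2.1 is executed at most $5h^2/\eta^2$ times. □

### The three-base exchange algorithm

Algorithm B will scale the weights so that $C^*\le1$. Call an element 'large' if its weight exceeds $1/2$, and 'ordinary' otherwise. The next example shows why exchanges between two bases are not enough. It uses the graph $K_4$, whose role as an obstruction is discussed by Akrami *et al.* (2026).

**Example 1** Let $m=3$, and let $M$ be the graphic matroid of $K_4$ with the edges $34$, $13$ and $24$ doubled. The edges $12$ and $34$ have weight $1$, the edges $14$ and $23$ have weight $1/2$, and the others have weight $0$. Take $B_0=\{12,14,23\}$, and let $B_1,B_2$ be the two copies of $\{34,13,24\}$. Their weights are $2,1,1$.

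A repartition of $B_0,B_1$ with both weights below $2$ must separate $12$ from $34$ and $14$ from $23$. The tree containing $12$ is then $\{12,14,13\}$ or $\{12,23,24\}$, and in both cases its complement is a triangle. So no repartition of two bases lowers the objective.

The input of TEA consists of a 'sender' $B_0$, two 'receivers' $B_1,B_2$, and a set $H$ of ordinary elements. The three bases are disjoint, each has at most one large element, and

$$|B_0\cap H|\ge|B_i\cap H|+2,\qquad i=1,2.\tag{6}$$

Let $K$ consist of $H$ and all large elements.

**Step 3.0:** Apply (F2) to $B_0,B_1$ and $K$, moving an element $x\in K$ to $B_1$. If $x\in H$, stop.

**Step 3.1:** Apply (F2) to $B_0,B_2$ and $K$, moving an element of $K$ to $B_2$.

**Step 3.2:** By (F1), exchange $x\in B_1$ with an element of $B_0$.

**Remark 6** TEA returns a repartition that fixes the large elements. The sender loses at least one element of $H$ and gains none. Each receiver gains at most one element of $H$.

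**Proof** By Eq.(6), initially $|B_0\cap H|>|B_i\cap K|$ for $i=1,2$. So Step 3.0 is possible, and the assertions hold if $x\in H$.

Otherwise $x$ was the only large element of $B_0$, and no element of $H$ has moved. Then Step 3.1 is possible, and the element of $K$ that it moves belongs to $H$. In Step 3.2 the sender has no large element. So $x$ returns in exchange for one ordinary element, which is the only element of $H$ that $B_1$ can gain. □

**Example 2** In Example 1, take $H=\{14,23\}$. The three steps can exchange $12$ with $13$, then $23$ with $24$, and then $12$ with $14$. The resulting bases are $\{12,13,24\}$, $\{34,14,24\}$ and $\{34,13,23\}$, with weights $1$, $3/2$ and $3/2$.

### The repair algorithm

TEA gives no control over the ordinary elements outside $H$. We therefore apply it from heavy elements to light ones, with new receivers each time, and leave the lightest elements to BLA.

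For $S\subseteq E$, let $s(S)$ be the total weight of its ordinary elements, and let $\rho(S)$ be their largest weight (zero if there are none). Let $n(S,\theta)$ be the number of ordinary elements of $S$ heavier than $\theta$. Put

$$\delta_j=\frac{2^{-j}\eta}{2q+8},\qquad j=0,1,\dots$$

**Remark 7** If $J$ is a positive integer and $s(S)\le J\eta/2$, then $\delta_j\,n(S,\delta_j)\le\eta$ for some $j<J$.

**Proof** As $n(S,\theta)$ is nonincreasing in $\theta$,

$$\sum_{j<J}\frac{\delta_j}2\,n(S,\delta_j)\le\int_0^\infty n(S,\theta)\,d\theta=s(S).$$

So one of the $J$ terms is at most $\eta/2$. □

Put $\delta_*=\delta_{4/\eta}$, and let $l$ be the least integer with $\delta_*(1+\eta)^l\ge1/2$. The 'type' of a base $B$ with $w(B)\le2$ consists of three items:

1. the first $\delta$ among $\delta_0,\dots,\delta_{4/\eta-1}$ with $\delta\,n(B,\delta)\le\eta$, which exists by Remark 7;
2. the numbers $\nu_j=n(B,\theta_j)$ for $0\le j<l$, where $\theta_j=\delta(1+\eta)^j$;
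3. the total weight of the elements of $B$ of weight at most $\delta$, rounded up to a multiple $\tau$ of $\eta$.

Since $\nu_j\le2/\delta_*$ and $\tau\le2$, the number of types is at most a constant $N_0$ depending only on $\eta$. Define the further constants

$$L=\frac2{\eta^2}+q+3,\qquad N_1=\Big\lceil\frac L\eta\Big(1+\frac4{\delta_*}\Big)^{l}\Big\rceil,\qquad N=N_0N_1,\qquad k_0=\frac{2N}\eta .$$

The input of RPA consists of disjoint bases $B_0,\dots,B_N$, each with at most one large element, such that $w(B_0)\le L$ and $w(B_i)\le2$ for $i\ge1$.

**Step 4.0:** Among $B_1,\dots,B_N$, select $N_1$ bases of one type $(\delta,(\nu_j),\tau)$, and mark them unused.

**Step 4.1:** For $j=l-1,\dots,0$, perform the following stage. While some base $B$, either $B_0$ or a selected one, has $n(B,\theta_j)\ge\nu_j+2$, run TEA with sender $B$ and two unused receivers, and mark these receivers used. Here $H$ is the set of ordinary elements heavier than $\theta_j$.

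**Step 4.2:** Run BLA on $B_0$ and the selected bases, with $Q=\{e:w(e)>\delta\}$, this $\delta$, and $p=\nu_0+2$.

**Remark 8** Step 4.1 never runs out of unused bases, and it never increases $\rho(B_0)$. At its end, $B_0$ and every selected base satisfy

$$n(B,\theta_j)\le\nu_j+1,\qquad 0\le j<l.\tag{7}$$

**Proof** An unused base has exactly the counts $\nu_j$. So it is never a sender, and Eq.(6) holds in every call of TEA. By Remark 6, a call in stage $j$ leaves each receiver with $n(B,\theta_i)\le\nu_i+1$ for all $i\ge j$. It increases none of these counts for the sender, and it decreases the sender's count at $\theta_j$. Hence Eq.(7) follows by induction on the stages, provided that there are enough receivers.

Suppose that $f$ bases are used at the start of a stage. Together with $B_0$ they weigh at most $L+2f$, so they contain at most $(L+2f)/\delta$ elements of $H$. Only these bases can be senders in this stage, and each call removes an element of $H$ from them. So the stage uses at most $2(L+2f)/\delta$ new receivers, and $L+2f$ grows by a factor of at most $1+4/\delta_*$. Thus $N_1$ bases suffice for all $l$ stages.

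Finally, $B_0$ is never a receiver. When it is a sender in stage $j$, it contains an ordinary element heavier than $\theta_j$, and it gains only elements of weight at most $\theta_j$. □

In particular, Eq.(7) with $j=0$ shows that the input of BLA in Step 4.2 is valid.

### Algorithm B

Call a base 'light' if its weight is at most $1+2\eta$, and 'overloaded' if its weight exceeds $3/2+13\eta$. The algorithm makes several trials and returns the best partition found. A trial is abandoned if a required object does not exist or if a sub-algorithm would receive an invalid input.

**Step 5.0:** If $m<2k_0$, return the best partition listed in Remark 4. Otherwise, for each

$$T=(1+\eta)^j\,w(E)/m,\qquad j=0,\dots,\lceil\log_{1+\eta}m\rceil,$$

divide the original weights by $T$ and perform the steps below.

**Step 5.1:** Let $e_1,\dots,e_k$ be the large elements, and prescribe $e_i\in B_i$ for $i\le k$. Go to Step 5.2 if $k\ge k_0$, and to Step 5.3 otherwise.

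**Step 5.2** (Many large elements): For $i\le k$, let $\sigma_i$ be $1-w(e_i)$ rounded up to a multiple of $\eta$. For $i>k$, let $\sigma_i=1$. Group the indices by the value of $\sigma_i$, and let $m_i$ be the size of the group of $i$. Exclude from $B_i$ all ordinary elements heavier than $\sigma_i$, and find by (F4) a partition minimizing

$$\frac1k\sum_{i=1}^kw(B_i)+\eta^2\sum_{i=1}^m\frac{w(B_i)}{m_i}.\tag{8}$$

Run BLA on each group, with $Q=\{e_1,\dots,e_k\}$, $p=1$ and $\delta=1/2$. Go to Step 5.4.

**Step 5.3** (Few large elements): Make a trial for every $\delta=\delta_j$ with $j<k_0/\eta$, and every choice of disjoint sets $Q_1,\dots,Q_k$ of ordinary elements heavier than $\delta$ with $\sum_i|Q_i|\le\eta/\delta$. For $i\le k$, require that the elements of $B_i$ heavier than $\delta$ be exactly those of $Q_i+e_i$. Find by (F4) such a partition minimizing $\sum_{i\le k}w(B_i)$.

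If $k>0$, run BLA on $B_1,\dots,B_k$ with $Q=\bigcup_i(Q_i+e_i)$, this $\delta$, and $p=1+\eta/\delta$. Then run BLA on $B_{k+1},\dots,B_m$ with $Q=\varnothing$, $p=0$ and weight bound $1/2$.

**Step 5.4** (Repair): For $i=1,\dots,m$ in this order, do the following if $B_i$ is overloaded. Choose $N$ light bases, from $B_1,\dots,B_k$ if $i\le k$, and from all the bases if $i>k$. Run RPA on them, with $B_i$ in the role of $B_0$.

## ESTIMATION OF THE WORST RATIO FOR ALGORITHM B

We first bound the weights produced by one repair, and then describe the partition with which the repairs begin.

**Lemma 1** RPA returns a repartition $B'_0,\dots,B'_N$ that fixes the large elements and satisfies

$$s(B'_i)\le s(B_i)+\tfrac12+10\eta,\qquad i=1,\dots,N,\tag{9}$$

$$s(B'_0)\le\max_{i\ge1}s(B_i)+\rho(B_0)+10\eta.\tag{10}$$

**Proof** The large elements are fixed by Remarks 5 and 6, and the bases that are not selected do not change. Call an ordinary element 'medium' if it is heavier than $\delta$, and 'tiny' otherwise.

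Let $B$ be any selected base in its original state, with medium weight $x$ and tiny weight $y$. Then $x+y=s(B)\le2$ and $\tau\le y+\eta$. Let $B'$ be the final state of $B_0$ or of any selected base. Let $\rho'$ be the weight of the heaviest medium element of $B'$, or zero if it has none.

Step 4.2 fixes the medium elements, so $B'$ satisfies Eq.(7). Delete its heaviest medium element, if there is one. For each $j$, at most $\nu_j$ of the remaining medium elements are heavier than $\theta_j$. If the $i$th heaviest of them has weight in $(\theta_j,\theta_{j+1}]$, then $i\le\nu_j$. So $B$ has an $i$th heaviest medium element, and its weight exceeds $\theta_j$. Therefore the medium weight of $B'$ is at most $\rho'+(1+\eta)x$.

The average tiny weight in Step 4.2 is at most $(L+N_1\tau)/(N_1+1)\le\tau+\eta\le y+2\eta$. We have $\nu_0\delta\le\eta$ and $(2q+8)\delta\le\eta$. By Eq.(5), the tiny weight of $B'$ is at most

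$$(1+\eta)(y+2\eta)+(4\nu_0+8+2q)\delta\le(1+\eta)y+8\eta.$$

Adding the two estimates gives $s(B')\le s(B)+\rho'+10\eta$.

For Eq.(9), compare each selected base with its own original state and use $\rho'\le1/2$. For Eq.(10), use $\rho'\le\rho(B_0)$, which holds by Remark 8. □

**Lemma 2** Suppose that $m\ge2k_0$ and that the scaled weights satisfy $C^*\le1$. Then some trial reaches Step 5.4 with $e_i\in B_i$ for $i\le k$, with $w(B_i)\le L$ for all $i$, and with the following property.

(a) If $k\ge k_0$, then $\sum_{i\le k}w(B_i)\le(1+\eta)k$, and $w(e_i)+\rho(B_i)\le1+\eta$ for $i\le k$.

(b) If $k<k_0$, then none of $B_1,\dots,B_k$ is overloaded.

**Proof** An optimal partition $B_1^*,\dots,B^*_m$ has at most one large element in each base. So $k\le m$, and we may number its bases so that $e_i\in B^*_i$ for $i\le k$.

(a) The optimal partition obeys the exclusions of Step 5.2. There are at most $1/(2\eta)+3\le1/\eta$ groups, so its value in Eq.(8) is at most $1+\eta$. Hence the computed partition has $\sum_{i\le k}w(B_i)\le(1+\eta)k$, and each group has average weight at most $(1+\eta)/\eta^2$.

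BLA moves ordinary elements only within a group, and no group contains both an index $i\le k$ and an index $i>k$. So BLA preserves $\sum_{i\le k}w(B_i)$ and the inequalities $\rho(B_i)\le\sigma_i$. This gives both assertions of (a). By Eq.(5), every base now weighs at most $1+(1+\eta)^2/\eta^2+2+q\le L$.

(b) Let $S=B^*_1\cup\dots\cup B_k^*$. Then $s(S)\le k/2$. By Remark 7, some $\delta=\delta_j$ with $j<k_0/\eta$ satisfies $n(S,\delta)\le\eta/\delta$. Consider the trial with this $\delta$ in which $Q_i$ is the set of ordinary elements of $B^*_i$ heavier than $\delta$.

The optimal partition is admissible in this trial. So in the computed partition, the elements of weight at most $\delta$ in $B_1,\dots,B_k$ weigh at most $k/2$ in total. Also $w(Q_i+e_i)\le1$. By Eq.(5), after BLA,

$$w(B_i)\le1+\frac{1+\eta}2+4\eta+(4+2q)\delta\le\frac32+6\eta,\qquad i\le k.$$

The other $m-k\ge m/2$ bases have average weight at most $2$, because $w(E)\le m$. After BLA each of them weighs at most $2(1+\eta)+q\le L$. □

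Let $C^{\mathrm B}$ be the value of the partition returned by Algorithm B. Our main result is the following.

**Theorem 1** Fix $0<\varepsilon\le1$, and take $\eta=1/\lceil16/\varepsilon\rceil$. Then Algorithm B runs in polynomial time, and

$$\frac{C^{\mathrm B}}{C^*}\le\frac32+\varepsilon\tag{11}$$

for every feasible instance of MMP.

**Proof** The numbers $q$, $L$, $N$ and $k_0$ depend only on $\eta$. CSA is called with fewer than $2k_0$ bases, and the sets enumerated in Step 5.3 have bounded total size. So there are polynomially many trials. Each takes polynomial time by (F2), (F4) and Remarks 5 and 8.

If $m<2k_0$, then $C^{\mathrm B}\le(1+\eta)C^*$ by Remark 4. Let $m\ge2k_0$. Since $w(E)/m\le C^*\le w(E)$, one of the values $T$ satisfies $C^*\le T\le(1+\eta)C^*$. Scale by this $T$ and follow the trial given by Lemma 2.

Among $h\ge k_0$ bases of average weight at most $1+\eta$, the number of light bases is at least

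$$h\Big(1-\frac{1+\eta}{1+2\eta}\Big)\ge\frac{\eta h}2\ge N.\tag{12}$$

We prove by induction that every repair in Step 5.4 can be carried out and leaves none of its $N+1$ bases overloaded. Suppose that $B_i$ is overloaded when its turn comes. By the induction hypothesis, it has taken part in no earlier repair. So it is still the base described in Lemma 2, and in particular $w(B_i)\le L$.

If $i\le k$, then case (a) of Lemma 2 applies. All earlier repairs took place among $B_1,\dots,B_k$, so these bases still have average weight at most $1+\eta$. By Eq.(12), at least $N$ of them are light. Each light one contains a large element, so its ordinary elements weigh at most $1/2+2\eta$. By Eq.(10), the new weight of $B_i$ is at most

$$w(e_i)+\Big(\frac12+2\eta\Big)+\rho(B_i)+10\eta\le\frac32+13\eta.$$

If $i>k$, then Eq.(12) applies to all $m$ bases, whose average weight is at most $1$. The base $B_i$ has no large element. By Eq.(10), its new weight is at most

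$$(1+2\eta)+\frac12+10\eta=\frac32+12\eta.$$

In both cases, Eq.(9) shows that the chosen light bases end with weight at most $3/2+12\eta$. This completes the induction.

Hence no base is overloaded after Step 5.4. In the original weights,

$$C^{\mathrm B}\le\Big(\frac32+13\eta\Big)(1+\eta)\,C^*\le\Big(\frac32+16\eta\Big)C^*,$$

which gives Eq.(11). □

## CONCLUSION

For every fixed $\varepsilon>0$, MMP can be approximated within $3/2+\varepsilon$ in polynomial time, for arbitrary matroids and any number of parts. The degree of the polynomial grows very quickly as $\varepsilon$ decreases, so the algorithm is not a practical one.

We leave open whether MMP has an approximation scheme when $m$ is part of the input. Our proof uses the fact that elements heavier than $C^*/2$ must lie in different parts, so their placement is known in advance. To obtain a smaller ratio by this method, one would also have to decide which elements of weight close to $C^*/2$ share a part.

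## References

Akrami, H., Liu, S., Raj, R., Végh, L.A., 2026. Matroids are Equitable. Proc. ACM-SIAM Symp. on Discrete Algorithms. arXiv:2507.12100.

Babel, L., Kellerer, H., Kotov, V., 1998. The *k*-partitioning problem. *Math. Methods Oper. Res.*, **47**(1):59-82.

Bérczi, K., Liu, S., Reis, V., Tarnawski, J., 2026. Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983.

Berger, A., Bonifaci, V., Grandoni, F., Schäfer, G., 2011. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. *Math. Program.*, **128**:355-372.

Brualdi, R.A., 1969. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.*, **1**:161-167.

Chekuri, C., Vondrák, J., Zenklusen, R., 2011. Multi-budgeted Matchings and Matroid Intersection via Dependent Rounding. Proc. ACM-SIAM Symp. on Discrete Algorithms.

Das, S., Wiese, A., 2017. On Minimizing the Makespan When Some Jobs Cannot Be Assigned on the Same Machine. Proc. European Symp. on Algorithms.

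Edmonds, J., 1965. Minimum partition of a matroid into independent subsets. *J. Res. NBS*, **69B**:67-72.

Graham, R.L., 1969. Bounds on multiprocessing timing anomalies. *SIAM J. Appl. Math.*, **17**(2):416-429.

Hochbaum, D.S., Shmoys, D.B., 1987. Using dual approximation algorithms for scheduling problems: theoretical and practical results. *J. ACM*, **34**(1):144-162.

Kawase, Y., Kimura, K., Makino, K., Sumita, H., 2017. Optimal Matroid Partitioning Problems. Proc. Int. Symp. on Algorithms and Computation, LIPIcs **92**, p.51:1-51:13.

Leighton, T., Rao, S., 1999. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, **46**(6):787-832.

Lenstra, J.K., Shmoys, D.B., Tardos, É., 1990. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.*, **46**:259-271.

Li, W., Li, J., 2014. Approximation algorithms for *k*-partitioning problems with partition matroid constraint. *Optim. Lett.*, **8**. [doi:10.1007/s11590-013-0637-2]

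Oki, T., Schwarcz, T., 2025. Generalizing the multiple exchange property for matroid bases. arXiv:2511.16021.

Raghavendra, P., Tan, N., 2012. Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies. Proc. ACM-SIAM Symp. on Discrete Algorithms.

Schrijver, A., 2003. Combinatorial Optimization: Polyhedra and Efficiency. Springer, Berlin.

Wu, B., Yao, E.Y., 2008. Min-max partitioning problem with matroid constraint. *J. Zhejiang Univ. Sci. A*, **9**. [doi:10.1631/jzus.A071606]
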